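\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\Pr}{\mathop{\mathbf{Pr}}}
\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\reals}{\mathbb R}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Replicable Bandits from One Random Integer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bandit policy is $\rho$-replicable if two executions with the same seed and independent rewards pull the same sequence of arms with probability at least $1-\rho$. Esfandiari, Kalavasis, Karbasi, Krause, Mirrokni and Velegkas showed that, with $K$ arms, this costs at most a factor $O(K^2/\rho^2)$ over the usual problem-dependent regret bound. We give a short proof of their theorem that uses only a subgaussian tail bound and counting. The policy is batched elimination, with a confidence multiplier drawn once from $\{M,\dots,2M-1\}$, where $M=\lceil K/\rho\rceil$. Since a doubling sequence visits $[M,2M)$ at most once, each arm spoils at most one multiplier. For every other multiplier, the policy acts, with high probability, exactly as it would without noise. The same policy yields their bound for linear bandits with finitely many arms and, with other parameters, a cost of replicability that does not depend on the horizon. A separate short argument covers linear bandits with infinitely many arms.
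\end{abstract}

\section{Introduction}

An adaptive experiment is hard to repeat, because a small change in the early observations can change which data are collected later. Building on the notion of replicability of Impagliazzo, Lei, Pitassi and Sorrell \cite{ILPS22}, Esfandiari et al.\ \cite{EKK23} showed that this sensitivity can be removed from stochastic bandit algorithms while keeping the regret logarithmic. The purpose of this paper is to give a simpler proof of their result.

In a stochastic multi-armed bandit (MAB), a player pulls one of $K$ arms in each of $T$ rounds. A pull of arm $j$ returns a fresh reward in $[0,1]$ from an unknown distribution with mean $\mu_j$. We write $\mu^\star=\max_j\mu_j$ and call $\Delta_j=\mu^\star-\mu_j$ the gap of arm $j$. Several arms may be optimal. We exclude the degenerate cases $K=1$ and $T=1$ throughout, and logarithms are natural unless a base is shown.

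\begin{definition}[Replicable Bandit Algorithm \cite{EKK23}]
Run a bandit algorithm twice on the same instance, with the same internal randomness and with independent rewards. The algorithm is \emph{$\rho$-replicable} if, on every instance, the two sequences of $T$ pulled arms coincide with probability at least $1-\rho$. The probability is over the internal randomness and both sets of rewards.
\end{definition}

If $T_j$ denotes the number of pulls of arm $j$, the expected regret is $\E[R_T]=\sum_j\Delta_j\E[T_j]$. The main theorem of \cite{EKK23}, their Theorem~4, states that for every $\rho\in(0,1]$ there is a $\rho$-replicable algorithm, with running time polynomial in $K$, $T$ and $1/\rho$, such that
\begin{equation}\label{eq:target}
\E[R_T]\le C\cdot\frac{K^2}{\rho^2}\sum_{j:\Delta_j>0}\left(\Delta_j+\frac{\log(KT\log T)}{\Delta_j}\right).
\end{equation}
Here and below, $C$ is an absolute constant whose value may change between statements.

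The bound is easy to obtain with an extra factor $\log^2T$: split the horizon into about $\log T$ batches and make every estimate in every batch replicable. The content of the theorem is that the replicability budget need not be divided among the batches. The existing proofs establish this by following two noisy executions from one batch to the next. This suggests the following question:
\begin{center}
\emph{Can one tell from the seed and the gaps alone which arms will be pulled?}
\end{center}
For a suitable algorithm and most seeds one can, and the exceptional seeds are counted in two sentences. The complete proof of \eqref{eq:target} is Appendix~\ref{app:main}. The other appendices give extensions, so that every regret guarantee in the summary table of \cite{EKK23} is recovered; see Table~\ref{tab:results}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|l|l|l|}
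\hline
\multicolumn{4}{|c|}{\texttt{Summary of Results}}\\
\hline
\texttt{Setting} & \texttt{Algorithm} & \texttt{Regret} & \texttt{Statement}\\
\hline
Stochastic MAB & Algorithm~\ref{alg:mab} & $\frac{K^2}{\rho^2}H_\Delta\log T$ & Theorem~\ref{thm:main}\\
\hline
Stochastic MAB & Algorithm~\ref{alg:mab} & $\big(\log T+\frac{K^2}{\rho^2}\log\frac K\rho\big)H_\Delta$ & Theorem~\ref{thm:additive}\\
\hline
Linear, $K$ arms & Algorithm~\ref{alg:mab} & $\frac{K^{3/2}}{\rho}\sqrt{T\log T}$ & Corollary~\ref{cor:finite}\\
\hline
Linear, infinitely many arms & Algorithm~\ref{alg:linear} & $\frac{d^{5/2}}{\rho}\sqrt T\log T$ & Theorem~\ref{thm:infinite}\\
\hline
\end{tabular}
\caption{Regret bounds up to absolute constants, where $H_\Delta=\sum_{j:\Delta_j>0}1/\Delta_j$ and $d$ is the dimension. The first row implies Theorems~3 and~4 of \cite{EKK23}. The last two rows imply their Theorems~6 and~10.}
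\label{tab:results}
\end{table}

\subsection{Related Work}

\paragraph{Replicability.}
Random thresholds and randomly shifted grids are the basic tools of \cite{ILPS22}. Choosing among finitely many shifts, so that most shifts determine a canonical output, goes back at least to Saks and Zhou \cite{SZ99}, and is the basis of the certificate replicability of Dixon et al.\ \cite{DPVV23}. Giving a geometric sequence one random offset is familiar from online search \cite{KRT96}. Our proof combines these devices.

\paragraph{Replicable Bandit Algorithms.}
Elimination with a random threshold is due to \cite{EKK23}, as is the insight that an arm is hard to classify in only a constant number of batches. Our counting argument is an exact form of that insight. Komiyama et al.\ \cite{KIYK24} draw a threshold for each arm and each batch, and sum conditional probabilities of disagreement. Among their regret bounds is
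\begin{equation}\label{eq:kiyk}
O\left(\Big(\log T+\frac{K^2}{\rho^2}\log\frac{K\log T}{\rho}\Big)H_\Delta\right).
\end{equation}
The optimistic algorithms of Bollini et al.\ \cite{BGS26} and Deb et al.\ \cite{DGSB26} call a replicable mean estimator and take a union bound over the calls, so they lose the factor $\log^2T$. Deb and Banerjee \cite{DB26} reduce $K^2$ to $K$ and show that this is optimal up to logarithms. Their bound carries a factor $\log^2T\log^3(KT/\rho)$ and uses an estimator of \cite{HIK24} that needs a tiling oracle, so it does not imply \eqref{eq:target}.

Closest in spirit is the work of Chen et al.\ \cite{CPV25} on list replicability. One of their algorithms pulls, with probability $1-\delta$, one of $O(K/\delta)$ sequences of arms, and has problem-independent regret $\wt O(K^{3/2}\sqrt T/\delta)$. Our algorithm has this property too, and we do not claim as new the idea of confining a bandit algorithm to so few sequences. We rely here on the statement of their result and have not compared the two analyses.

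\paragraph{Batched Bandits.}
Apart from its random multiplier, our algorithm is standard elimination with geometrically growing batches \cite{EMM06,AO10,EKMM21}. Our regret calculations are the usual ones for such algorithms.

\section{Stochastic Bandits and Replicability}

We first describe the only probabilistic tool that the main proof needs, and then explain how the threshold is chosen.

\subsection{Warm-up I: Measuring Gaps in Units of the Error}

To cover linear bandits as well, we work under a weaker assumption than bounded rewards. Each reward is the mean of the pulled arm plus fresh zero-mean $1$-subgaussian noise, and all gaps are at most $2$. Rewards in $[0,1]$ satisfy this by Hoeffding's lemma. The average $\wh\mu$ of $n$ fresh rewards with mean $\mu$ obeys
\begin{equation}\label{eq:tail}
\Pr\big[|\wh\mu-\mu|\ge\varepsilon\big]\le 2e^{-n\varepsilon^2/2}\qquad\text{for all }\varepsilon>0;
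\end{equation}
see \cite[Chapter~5]{LS20}. Our algorithms fix all pulls of a batch when the batch begins, and we always apply \eqref{eq:tail} conditionally on the history up to that moment.

Suppose that batch $i$ pulls each active arm $4^iL$ times, where $L$ is logarithmic. The estimation error is then of order $2^{-i}$, so we multiply all gaps by $2^i$. On this scale, the error of an estimated gap stays below $1/2$ in every batch, while the true gap of arm $j$ runs through the sequence
\[
\Delta_j,\quad 2\Delta_j,\quad 4\Delta_j,\quad 8\Delta_j,\quad\dots
\]

\subsection{Warm-up II: One Threshold for All Batches}

Now remove an arm when its rescaled empirical gap exceeds $s+1/2$, for an integer $s$ that never changes. Noise can affect this decision only if a term of the sequence above lies in $(s,s+1)$. Any fixed $s$ fails on some instance. However, the sequence has at most one term in $[M,2M)$, so each arm threatens at most one of the $M$ choices $s=M,\dots,2M-1$. The number of batches plays no part in this count.

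\section{A Simpler Algorithm for Replicable Stochastic Bandits}

Algorithm~\ref{alg:mab} implements this plan. Its only random choice is the integer $s$.

\begin{algorithm}[ht]
\caption{Elimination with One Random Integer (Theorems~\ref{thm:main} and~\ref{thm:additive})}
\label{alg:mab}
\begin{algorithmic}[1]
\State \texttt{Input:} horizon $T$, number of arms $K$, positive integers $M$ and $L$
\State Draw $s$ uniformly from $\{M,\dots,2M-1\}$ and set $\calA\gets[K]$
\For{$i=0,1,2,\dots$} \Comment{halt after $T$ pulls, even inside a batch}
\State In order of index, pull each $j\in\calA$ exactly $4^iL$ times; let $\wh\mu^{(i)}_j$ average these rewards
\State $Z^{(i)}_j\gets 2^i\big(\max_{k\in\calA}\wh\mu^{(i)}_k-\wh\mu^{(i)}_j\big)$ for all $j\in\calA$
\State Remove from $\calA$ every $j$ with $Z^{(i)}_j>s+1/2$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\rho\in(0,1]$, $M=\lceil K/\rho\rceil$ and $L=\lceil32\log(4KMT^2)\rceil$. Then Algorithm~\ref{alg:mab} is $\rho$-replicable and uses $O(K+T)$ arithmetic operations. Every suboptimal arm satisfies $\E[T_j]\le CK^2\log T/(\rho^2\Delta_j^2)$, and hence
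\[
\E[R_T]\le C\cdot\frac{K^2}{\rho^2}\sum_{j:\Delta_j>0}\frac{\log T}{\Delta_j}.
\]
\end{theorem}

Since $K\log T\ge2\log2>1$, this implies \eqref{eq:target}, with no restriction on $\rho$, on the horizon or on ties between arms. The proof is in Appendix~\ref{app:main}.

Let us say which steps have been removed. The proof in \cite{EKK23} uses two confidence radii and a new threshold in each batch. It compares the estimates of two executions, isolates a region around the threshold where they may disagree, and bounds the chance of disagreement there. That region depends on the data. A further argument therefore relates the empirical leaders of two different batches, to show that an arm visits the region at most six times. The proof in \cite{KIYK24} also compares two executions, conditioning each decision on their agreement so far.

Our proof compares no estimates across executions or across batches, and never conditions on earlier agreement. The bad values of $s$ form a set of size at most $K-1$ that is fixed before any reward is drawn.

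The same count gives a sharper bound with little extra work. Precise estimates are needed only in the $O(K)$ batches in which some rescaled gap is of order $M$, so $L$ need not grow with $T$.

\begin{theorem}\label{thm:additive}
Let $\rho\in(0,1]$. For suitable $M$ and $L$ that depend only on $K$, $T$ and $\rho$, Algorithm~\ref{alg:mab} is $\rho$-replicable and
\[
\E[R_T]\le C\left(\log T+\frac{K^2}{\rho^2}\log\frac K\rho\right)\sum_{j:\Delta_j>0}\frac1{\Delta_j}.
\]
\end{theorem}

This recovers \eqref{eq:kiyk} and removes the horizon from its second term. The proof is in Appendix~\ref{app:additive}.

\section{Replicable Stochastic Linear Bandits}

In a linear bandit, the arms form a subset $\calA$ of the Euclidean unit ball of $\reals^d$. Arm $a$ has mean $\langle\theta^\star,a\rangle$ for an unknown $\theta^\star$ with $\|\theta^\star\|_2\le1$, and the noise is independent, zero-mean and $1$-subgaussian. Regret is measured against $\sup_{a\in\calA}\langle\theta^\star,a\rangle$. All gaps are at most $2$.

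\subsection{Finite Action Set}

For $K$ arms, Theorem~6 of \cite{EKK23} gives regret $O\big(K^2\rho^{-2}\sqrt{dT\log(KT)}\big)$ in polynomial time. Its proof repeats the threshold analysis with optimal designs and least squares. This bound already follows from Theorem~\ref{thm:main}, by ignoring the linear structure.

\begin{corollary}\label{cor:finite}
On a linear bandit with $K$ arms, the algorithm of Theorem~\ref{thm:main} is $\rho$-replicable and satisfies $\E[R_T]\le CK^{3/2}\rho^{-1}\sqrt{T\log T}$.
\end{corollary}

The proof, in Appendix~\ref{app:finite}, is the standard passage to a problem-independent bound. For replicable multi-armed bandits, this passage is also noted in \cite{BGS26}.

\subsection{Infinite Action Set}

For infinitely many arms, Theorem~10 of \cite{EKK23} gives regret of order $d^4\rho^{-2}\sqrt T\log^{3/2}T$, times logarithmic factors in $d$, in time polynomial in $T^d$ and $1/\rho$. As in that work, we start from a fixed $1/T$-net $\calA'\subseteq\calA$ of size at most $(3T)^d$.

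The net has too many arms for our counting argument. We instead follow the plan of \cite{EKK23}, which is to round the empirical means of a few arms in each batch and extend them linearly. Choosing these arms to be a basis makes optimal designs, the reweighting of their support and least squares unnecessary. We use the following standard fact.

\begin{lemma}[Barycentric Spanner \cite{AK04}]\label{lem:spanner}
Given a finite set $S\subseteq\reals^d$ that contains a nonzero vector, a deterministic algorithm finds, in time polynomial in $|S|$ and $d$, a basis $b_1,\dots,b_r\in S$ of the span of $S$ in which every element of $S$ has all its coefficients in $[-2,2]$.
\end{lemma}

\begin{algorithm}[ht]
\caption{Elimination with a Rounded Basis (Theorem~\ref{thm:infinite})}
\label{alg:linear}
\begin{algorithmic}[1]
\State \texttt{Input:} horizon $T$, net $\calA'$, replicability $\rho$
\State $B\gets\lceil\log_2T\rceil$, \ $N\gets\lceil8d^2B^2/\rho^2\rceil$, \ $S\gets\calA'$
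\For{$i=1,2,\dots$} \Comment{halt after $T$ pulls, even inside a batch}
\State If $|S|=1$, pull its element in all remaining rounds
\State Compute the basis $b_1,\dots,b_r$ of Lemma~\ref{lem:spanner} for $S$
\State In order, pull each $b_k$ exactly $4^iN$ times; let $\wh\mu_k$ average these rewards
\State Draw $u_i$ uniformly from $[0,1)$
\State Let $f$ be the linear function on the span of $S$ with $f(b_k)=2^{-i}\lfloor2^i\wh\mu_k+u_i\rfloor$
\State $S\gets\{a\in S: f(a)\ge\max_{a'\in S}f(a')-8d\,2^{-i}\}$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:infinite}
Let $\rho\in(0,1]$. Algorithm~\ref{alg:linear} is $\rho$-replicable, runs in time polynomial in $T^d$ and $1/\rho$, and satisfies
\[
\E[R_T]\le C\cdot\frac{d^{5/2}}{\rho}\sqrt T\log T.
\]
\end{theorem}

The proof is in Appendix~\ref{app:infinite}. For comparison, the optimistic algorithm of \cite{DGSB26} has regret $\wt O(d^3\sqrt T/\rho)$ and does not need a net.

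\section{Conclusion and Future Directions}

Ordinary batched elimination becomes replicable when its confidence multiplier is a random integer of order $K/\rho$, drawn once. The factor $K^2/\rho^2$ in the regret is the square of that multiplier. Our argument does not reach the nearly optimal factor $K/\rho^2$ of \cite{DB26}, since $K-1$ arms can spoil $K-1$ different multipliers. It would be interesting to obtain that factor by an equally elementary argument and in polynomial time.

\newpage
\appendix

\section{The Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{theorem*}
Let $\rho\in(0,1]$, $M=\lceil K/\rho\rceil$ and $L=\lceil32\log(4KMT^2)\rceil$. Then Algorithm~\ref{alg:mab} is $\rho$-replicable and uses $O(K+T)$ arithmetic operations. Every suboptimal arm satisfies $\E[T_j]\le CK^2\log T/(\rho^2\Delta_j^2)$, and hence $\E[R_T]\le CK^2\rho^{-2}H_\Delta\log T$.
\end{theorem*}

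\begin{proof}
Let $\calE$ be the event that $2^i|\wh\mu^{(i)}_j-\mu_j|<1/4$ for every completed batch $i$ and every arm $j$ active in it. There are at most $T$ batches, so \eqref{eq:tail} and a union bound give
\[
\Pr[\calE^c]\le2KTe^{-L/32}\le\frac1{2MT}.
\]
Assume $\calE$. If an optimal arm is active in a completed batch $i$, the largest empirical mean differs from $\mu^\star$ by less than $2^{-i}/4$. Thus $|Z^{(i)}_j-2^i\Delta_j|<1/2$ for every active $j$, and
\begin{equation}\label{eq:rule}
j\text{ is kept if }2^i\Delta_j\le s,\qquad j\text{ is removed if }2^i\Delta_j\ge s+1.
\end{equation}
In particular, optimal arms are kept, so \eqref{eq:rule} holds in every completed batch.

\medskip\noindent\emph{Replicability.}
Say that arm $j$ \emph{spoils} $s$ if $s<2^i\Delta_j<s+1$ for some $i\ge0$. The $M$ intervals $(s,s+1)$ are disjoint subsets of $[M,2M)$, which contains at most one term of the sequence $(2^i\Delta_j)_{i\ge0}$. So each arm spoils at most one value, and an optimal arm spoils none.

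If $s$ is not spoiled and $\calE$ holds, then by \eqref{eq:rule} an active arm $j$ is removed after batch $i$ exactly when $2^i\Delta_j>s$. The whole sequence of pulls is then determined by $s$ and the gaps. Two executions that share $s$ therefore differ with probability at most
\[
\frac{K-1}M+2\Pr[\calE^c]\le\frac KM\le\rho.
\]

\noindent\emph{Regret.}
Let $\Delta_j>0$. Under $\calE$, arm $j$ is pulled in batch $i$ only if $2^i\Delta_j<4M$. For $i=0$ this holds because $\Delta_j\le2$, and for $i\ge1$ because \eqref{eq:rule} gives $2^{i-1}\Delta_j<s+1\le2M$. Summing $4^iL$ over these batches,
\[
\E[T_j]\le\frac43\Big(\frac{4M}{\Delta_j}\Big)^2L+T\Pr[\calE^c]\le\frac{23M^2L}{\Delta_j^2}.
\]
If $M\le T$, then $L=O(\log T)$, since $K\le M$. If $M>T$, then simply $T_j<M\le4M^2/\Delta_j^2$. In both cases $\E[T_j]=O(M^2\log T/\Delta_j^2)$, and $M\le2K/\rho$ gives the claimed bounds. Finally, after initialization the algorithm spends $O(1)$ operations per pull on average.
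\end{proof}

\section{The Proof of Theorem~\ref{thm:additive}}\label{app:additive}

\begin{theorem*}
Let $\rho\in(0,1]$. For suitable $M$ and $L$ that depend only on $K$, $T$ and $\rho$, Algorithm~\ref{alg:mab} is $\rho$-replicable and $\E[R_T]\le C\big(\log T+K^2\rho^{-2}\log(K/\rho)\big)H_\Delta$.
\end{theorem*}

\begin{proof}
Take
\[
L=\Big\lceil32\log\frac{48K^2}\rho\Big\rceil,\qquad
M=\left\lceil\max\left\{\frac{2K}\rho,\ \sqrt{\frac{32}L\log\frac{8KT^2}\rho}\right\}\right\rceil,
\]
so that $M^2L=O\big(\log T+K^2\rho^{-2}\log(K/\rho)\big)$. Call batch $i$ \emph{critical} if $2^i\Delta_j\in[M/2,4M)$ for some $j\in[K]$. The critical indices form a deterministic set of size at most $3K$.

Let $\calE_1$ be the event that $2^i|\wh\mu^{(i)}_j-\mu_j|<M/4$ for all active arms in all completed batches. Let $\calE_2$ be the event that this quantity is below $1/4$ for all active arms in all completed critical batches. By \eqref{eq:tail},
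\[
\Pr[\calE_1^c]\le2KTe^{-M^2L/32}\le\frac\rho{4T}\le\frac\rho8,\qquad
\Pr[\calE_2^c]\le6K^2e^{-L/32}\le\frac\rho8.
\]
Under $\calE_1$, we have $|Z^{(i)}_j-2^i\Delta_j|<M/2$ as long as an optimal arm is active. Since $M\le s\le2M-1$,
\begin{equation}\label{eq:coarse}
j\text{ is kept if }2^i\Delta_j<M/2,\qquad j\text{ is removed if }2^i\Delta_j\ge4M.
\end{equation}
Optimal arms are again kept, so \eqref{eq:coarse} holds in every completed batch.

\medskip\noindent\emph{Replicability.}
Suppose that $\calE_1\cap\calE_2$ holds and $s$ is not spoiled. Then an active arm $j$ is removed after batch $i$ exactly when $2^i\Delta_j>s$. In a noncritical batch this follows from \eqref{eq:coarse}. In a critical batch it follows from \eqref{eq:rule}, which $\calE_2$ implies as in Appendix~\ref{app:main}. Hence two executions differ with probability at most $(K-1)/M+2(\rho/8+\rho/8)\le\rho$.

\medskip\noindent\emph{Regret.}
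Under $\calE_1$ alone, \eqref{eq:coarse} shows that arm $j$ is pulled in batch $i$ only if $2^i\Delta_j<8M$. For $\Delta_j>0$ this gives
\[
\E[T_j]\le\frac43\Big(\frac{8M}{\Delta_j}\Big)^2L+T\Pr[\calE_1^c]\le\frac{87M^2L}{\Delta_j^2}.
\]
Multiplying by $\Delta_j$ and summing proves the bound.
\end{proof}

\section{The Proof of Corollary~\ref{cor:finite}}\label{app:finite}

\begin{proof}
Theorem~\ref{thm:main} was proved for $1$-subgaussian noise and gaps at most $2$, so it applies here. It gives replicability, and $\Delta_j^2\E[T_j]\le\Lambda$ for every arm, where $\Lambda=CK^2\rho^{-2}\log T$. By the Cauchy--Schwarz inequality and $\sum_jT_j=T$,
\[
\E[R_T]=\sum_j\Delta_j\E[T_j]\le\sum_j\sqrt{\Lambda\E[T_j]}\le\sqrt{\Lambda KT}.\qedhere
\]
\end{proof}

\section{The Proof of Theorem~\ref{thm:infinite}}\label{app:infinite}

\begin{theorem*}
Let $\rho\in(0,1]$. Algorithm~\ref{alg:linear} is $\rho$-replicable, runs in time polynomial in $T^d$ and $1/\rho$, and satisfies $\E[R_T]\le Cd^{5/2}\rho^{-1}\sqrt T\log T$.
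\end{theorem*}

\begin{proof}
At most $B$ batches are completed. The running time follows from Lemma~\ref{lem:spanner} and $|\calA'|\le(3T)^d\le T^{3d}$.

\medskip\noindent\emph{Replicability.}
For reals $x,y$ and $u$ uniform in $[0,1)$, we have $\Pr[\lfloor x+u\rfloor\ne\lfloor y+u\rfloor]\le|x-y|$. Condition on the histories of two executions before batch $i$, and suppose that they have computed the same functions $f$ so far. They then choose the same basis and make the same pulls in batch $i$.

If the batch is completed, their averages $\wh\mu_k$ and $\wh\mu_k'$ are independent of each other and of $u_i$, and have the same mean. Each has variance at most $1/(4^iN)$, since $1$-subgaussian noise has variance at most $1$. The two values of $f(b_k)$ thus differ with probability at most
\[
2^i\E|\wh\mu_k-\wh\mu'_k|\le\sqrt{2/N}.
\]
A union bound over $k$ and over the first batch with different functions $f$ shows that the executions differ with probability at most $dB\sqrt{2/N}\le\rho$.

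\medskip\noindent\emph{Regret.}
Let $\calE$ be the event that $|\wh\mu_k-\langle\theta^\star,b_k\rangle|\le2^{-i}$ for all $k$ in every completed batch $i$. By \eqref{eq:tail} and $N\ge8dB$,
\[
\Pr[\calE^c]\le2dB\,e^{-N/2}\le e^{-2dB}\le1/T.
\]
Assume $\calE$. Rounding moves each $\wh\mu_k$ by at most $2^{-i}$, and every $a\in S$ has at most $d$ coefficients, all in $[-2,2]$. Therefore, in batch $i$,
\[
|f(a)-\langle\theta^\star,a\rangle|\le4d\,2^{-i}\qquad\text{for all }a\in S.
\]
It follows that a best arm $a^\star$ of the net is never removed, and that every arm $a$ that survives batch $i$ has $\langle\theta^\star,a^\star-a\rangle\le16d\,2^{-i}$. So a pull in batch $i$ loses at most $32d\,2^{-i}$ against $a^\star$. This also holds for $i=1$, since gaps are at most $2$. Once $|S|=1$, nothing more is lost against $a^\star$.

Before that, a round $t$ in batch $i$ satisfies $t\le dN\sum_{l\le i}4^l\le4dN\cdot4^i$. Its loss is thus at most $64d\sqrt{dN/t}$, and these losses sum to at most $128d\sqrt{dNT}$. Passing from $\calA$ to the net costs at most $1$ in total, and $\calE^c$ contributes at most $2T\Pr[\calE^c]\le2$. Altogether,
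\[
\E[R_T]\le128\,d^{3/2}\sqrt{NT}+3=O\Big(\frac{d^{5/2}}\rho\sqrt T\log T\Big).\qedhere
\]
\end{proof}

\end{document}
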